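# How Local Can a 3/4-Approximation Algorithm for MAX SAT Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In van Zuylen's $\frac34$-approximation algorithms for MAX SAT, each decision depends on earlier ones. We determine how far this dependence can be shortened. If a variable may only use the part of the formula within distance $r$ of it, then the best expected approximation ratio is $\frac34-2^{-\Theta(r)}$. In particular, no constant radius achieves $\frac34$. The lower bound holds for satisfiable formulas with at most two literals per clause, and it allows unlimited computation and shared randomness. If the weights are positive integers and the clauses containing any one variable have total weight at most $\Delta$, then radius $\Theta(\log\Delta)$ is necessary and sufficient for the ratio $\frac34$ itself.

## 1 Introduction

An instance of MAX SAT consists of Boolean variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$ with nonnegative weights. The goal is an assignment that satisfies as much weight as possible. We write $W$ for the total weight, $OPT$ for the optimum, and $OPT_{LP}$ for the optimum of the standard linear programming relaxation.

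The first algorithms with ratio $\frac34$ are due to Yannakakis [18] and to Goemans and Williamson [7], and they begin by solving a flow problem or a linear program. Poloczek and Schnitger [13] reached the same ratio with a randomized greedy algorithm. Van Zuylen [16] reduced their rule to a single expression: set $x_i$ to true with probability
$$\alpha=\frac{W_i+F_i-\overline W_i}{F_i+\overline F_i},$$
truncated to $[0,1]$. Here $W_i,\overline W_i$ are the weights of the unit clauses $x_i,\bar x_i$ left by the earlier decisions, and $F_i,\overline F_i$ are the weights of the longer remaining clauses that contain these literals. She also gave a deterministic LP rounding algorithm, and her potential function shows that both algorithms satisfy expected weight at least $\frac14W+\frac12OPT_{LP}$. Related algorithms appear in [1, 14]. No online algorithm has a better ratio than $\frac34$ [12], even if it sees the clauses of each arriving variable in full [10].

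The ratio is therefore settled, but one can still ask for a simpler algorithm. Van Zuylen points out that her probabilities continue to depend on past decisions. These depend on still earlier ones, so a variable can be influenced by arbitrarily distant clauses. How much of this dependence is necessary?

The question can be phrased in terms of rounds of communication between variables that share a clause. Following work on cut problems by Censor-Hillel, Levy and Shachnai [2], Kawarabayashi and Schwartzman [8] ran the greedy algorithm on one color class of variables at a time. For MAX 2SAT they obtain ratio $\frac34-\varepsilon$ in $O(1/\varepsilon)$ rounds. Their method gives ratio $\frac34$ in $O(\Delta)$ rounds on formulas of degree $\Delta$, once a proper coloring is available. Trevisan [15] approaches $\frac34$ in parallel by approximately solving the LP.

On the negative side, Yoshida [19] shows that constant-time algorithms cannot *exceed* the integrality ratio $\frac34$. For the related problem MAX DICUT, Feige and Jozeph [3] show that rules which use only the bias of a vertex fall short of the integrality ratio. We know of no earlier result that excludes a $\frac34$-approximation algorithm for MAX SAT with a constant number of rounds.

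In this paper we exclude such an algorithm, and we find the right number of rounds up to a constant factor. For every $r\ge1$ we construct satisfiable formulas of degree $2^{O(r)}$, with clauses of length one and two, on which every $r$-round algorithm satisfies an expected fraction of at most $\frac34-2^{-O(r)}$ of the clauses. The weights are 1 and clauses may be repeated. Hence ratio $\frac34-\varepsilon$ requires $\Omega(\log\frac1\varepsilon)$ rounds, and ratio $\frac34$ requires $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds.

We match the bounds in $\varepsilon$ and $\Delta$ for clauses of all lengths. Ratio $\frac34-2^{-r-3}$ can be achieved in $r$ rounds. For positive integer weights and degree at most $\Delta$, van Zuylen's full guarantee $\frac14W+\frac12OPT_{LP}$ can be achieved in $2\log_2\Delta+O(1)$ rounds. Both round bounds are exponentially smaller than those obtained from [8], although, unlike [8], we do not limit the length of messages.

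Several of our tools have precedents. Hiding information through prescribed degrees between classes of vertices is the method of Kuhn, Moscibroda and Wattenhofer [9], and random enlargements of a fixed instance are used in [19]. The matrix in Section 3.1 comes from a reversible probabilistic cellular automaton; see [11]. Our algorithm uses a rounding function from [7]. Its search over probabilities bounded away from 0 and 1 resembles the smooth local search of [5], and its last step is a local improvement in the spirit of [4].

Section 2 defines the model and reduces the lower bound to the construction of two finite objects, which we call templates. Section 3 constructs them. Section 4 gives the algorithm, which is analyzed with a potential function that doubles in every round until the target is reached.

## 2 Analysis with Templates

Clauses are nonempty and contain each variable at most once. The same clause may occur under several indices. When the weights are positive integers, the *degree* of a formula is the largest total weight of the clauses containing one variable.

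Two variables are at distance one if they share a clause. The *$r$-view* of a set $S$ of variables lists the index, weight and literals of every clause that contains a variable at distance at most $r$ from $S$. Consider an algorithm that returns a random assignment for every formula. We call it *$r$-local* if, for every $S$, the joint distribution of its values on $S$ is determined by $n$, $m$, $S$ and the $r$-view of $S$. This is the non-signaling condition of [6]. It holds whenever each variable starts out knowing its own clauses and exchanges messages with its neighbors for $r$ rounds, even if the variables share randomness or entanglement.

### 2.1 Templates and Their Formulas

A *template* $\mathcal T$ consists of:

- a finite set of *types*, arranged in pairs $\omega\ne\bar\omega$;
- positive integer sizes $s(\omega)=s(\bar\omega)$;
- numbers $u(\omega)\ge0$ and a symmetric matrix with entries $e(\omega,\omega')\ge0$.

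Put $e(\omega)=\sum_{\omega'}e(\omega,\omega')$ and $|\mathcal T|=\sum_\omega(u(\omega)+e(\omega))$.

Let $J,N$ be positive integers such that all the numbers $Ju(\omega)/s(\omega)$ and $Je(\omega,\omega')/s(\omega)$ are integers. The random formula $\mathcal T(J,N)$ has $Ns(\omega)$ literals of type $\omega$, whose negations have type $\bar\omega$. All clauses have weight 1. Each literal of type $\omega$ forms $Ju(\omega)/s(\omega)$ unit clauses.

For each ordered pair $(\omega,\omega')$, we spread $NJe(\omega,\omega')$ *first slots* evenly over the literals of type $\omega$, and equally many *second slots* evenly over the literals of type $\omega'$. We match the first slots to the second slots by an independent uniformly random bijection, and each matched pair becomes a binary clause. If its two slots belong to the same variable, we shorten the clause to one of its two literals. Any choice of literal is allowed.

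Finally, we number the variables and the clauses uniformly at random. For each variable, a fair coin decides which of its two literals is the positive one. The formula has $m=NJ|\mathcal T|$ clauses and $n=\frac N2\sum_\omega s(\omega)$ variables.

A function $f$ on types is *odd* if $f(\bar\omega)=-f(\omega)$. Define
$$V(f)=-\sum_\omega u(\omega)+2\sum_\omega\big(u(\omega)+e(\omega)\big)f(\omega)-\sum_{\omega,\omega'}e(\omega,\omega')f(\omega)f(\omega').\tag{1}$$

**Lemma 1.** *If $V(f)\le-4\varepsilon|\mathcal T|$ for every odd $f$, then the formula $\mathcal T(J,N)$ has $\mathbb E[OPT]\le(\frac34-\varepsilon)m+3\sqrt{nm}$.*

*Proof.* Shortening cannot increase $OPT$ and renaming does not change it, so we ignore both. Fix an assignment, write true as $1$ and false as $-1$, and let $f(\omega)$ be the average value of the literals of type $\omega$. Then $f$ is odd.

The satisfied fraction of the unit clauses of type $\omega$ is $\frac34+\frac14(2f(\omega)-1)$. For the binary clauses of the pair $(\omega,\omega')$, the expected satisfied fraction is $\frac34+\frac14(f(\omega)+f(\omega')-f(\omega)f(\omega'))$. The number $X$ of satisfied clauses therefore has
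$$\mathbb E[X]=\tfrac34m+\tfrac14NJ\,V(f)\le(\tfrac34-\varepsilon)m.$$

Reveal the partners of the first slots one at a time. Exchanging two partners changes $X$ by at most 2, so the resulting martingale has increments of absolute value at most 2 (the usual switching argument; see [17]). Hence $\mathbb E\exp(\theta(X-\mathbb E X))\le\exp(2\theta^2m)$ for all $\theta>0$. By Jensen's inequality, the expected maximum of $X-\mathbb EX$ over the $2^n$ assignments is at most $(n\ln2)/\theta+2\theta m$. For $\theta=\sqrt{n/m}$ this is less than $3\sqrt{nm}$. □

### 2.2 Templates That Look Alike

Two templates are *$r$-similar* if their types have colorings $c_0,\dots,c_{r+1}$ with the following three properties. In each property, "determines" means by the same rule in both templates.

(i) The color $c_{t+1}(\omega)$ determines $c_t(\omega)$, and $c_t(\omega)$ determines $c_t(\bar\omega)$.

(ii) The color $c_0(\omega)$ determines $u(\omega)/s(\omega)$ and $e(\omega)/s(\omega)$. For $t\le r$ and each color $c$, the color $c_{t+1}(\omega)$ determines $\sum_{\omega':\,c_t(\omega')=c}e(\omega,\omega')/s(\omega)$.

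(iii) Each color class of $c_{r+1}$ has the same total size in both templates.

**Lemma 2.** *Let $\mathcal Y$ and $\mathcal N$ be $r$-similar, and suppose that $\mathcal Y(J,N)$ and $\mathcal N(J,N)$ have at most $\Delta\ge2$ slots and unit clauses in total on each variable. Then the expected fractions of clauses that an $r$-local algorithm satisfies in the two formulas differ by at most $32\Delta^{2r+2}/N$.*

*Proof.* By (i)–(iii), the two formulas have the same $n$ and $m$. Before shortening, they also have equally many unit clauses of each $c_r$-color, and equally many binary clauses with each ordered pair of $c_r$-colors.

Fix a unit clause, or the binary clause at a given first slot. Explore the $r$-view of its variables by revealing partners one at a time. At most $M=4\Delta^{r+1}$ variables are met. At each step, the relevant slots are spread evenly over at least $N$ variables, and those on variables not yet met are all unmatched. So the step returns to a known variable with probability at most $M/N$. With probability at least $1-M^2/N$ this never happens, and the view is a tree with no shortened clause.

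We claim that this tree is determined, up to renaming and negating variables, by the $c_r$-colors of the literals in the root clause. Consider a literal $\ell$ that is reached through a clause $\ell\vee\ell'$. Its *branch of depth $t$* is the part of the $t$-view of its variable that lies on its side of this clause. We show by induction that $c_t(\ell)$ and $c_t(\ell')$ determine the branch.

For $t=0$ we need only the numbers of unit and binary clauses containing $\ell$ and $\bar\ell$, which are given by (i) and (ii). For the inductive step, $c_{t+1}(\ell)$ determines these numbers and the multisets of $c_t$-colors of the partners of $\ell$ and of $\bar\ell$. Remove one copy of $c_t(\ell')$ from the first multiset, and apply the hypothesis to each remaining partner. A unit root clause is treated in the same way, with no partner removed. This proves the claim.

Names and signs are uniformly random. So for an $r$-local algorithm, the probability of satisfying a clause whose view is a tree depends only on the colors of its literals. Averaging over the clauses bounds the difference by $2M^2/N$. □

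It remains to find two similar templates, one of which gives satisfiable formulas while the other satisfies the hypothesis of Lemma 1.

## 3 A New Family of Hard Satisfiable Formulas

Fix $r\ge1$, and let $L=4r+4$ and $R=r+2$. All constants in $O(\cdot)$ are absolute.

In the satisfiable template, each literal will carry a string $z=(z_0,\dots,z_L)\in\{-1,1\}^{L+1}$, and its negation will carry $-z$. For most literals, $z_L$ is the truth value. The number of clauses containing a literal reveals $z_0$, and each round reveals at most three further bits. The bits $z_0$ and $z_L$ are slightly correlated, so true literals occur slightly more often than false ones, and a few clauses contain two true literals. We will use these spare true literals to end the chains of implications that start at the unit clauses.

We write $P=(z_0,\dots,z_{L-1})$ and $P'=(z'_0,\dots,z'_{L-1})$. A hat denotes summation over the last bit of each argument. For example, $\hat A(P,P')=\sum_{z_L,z'_L}A(z,z')$.

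### 3.1 Hiding the Truth Value

Let $b(1)=2$ and $b(-1)=1$, and define
$$A(z,z')=\mathbf 1_{\{z_L\ne z'_L\}}\prod_{i=0}^{L-1}b(z_iz'_i)^3\,b(z_iz'_{i+1})\,b(z_{i+1}z'_i).$$
This matrix is symmetric, and $A(-z,-z')=A(z,z')$. Put $\pi(z)=\sum_{z'}A(z,z')$ and $K(z,z')=A(z,z')/\pi(z)$.

Let $k_i(z,z'_i)$ be the product of the factors of $A$ that involve $z'_i$, and let $Z_i(z)=k_i(z,1)+k_i(z,-1)$. Then
$$\pi(z)=\prod_{i=0}^LZ_i(z),\qquad K(z,z')=\prod_{i=0}^L\frac{k_i(z,z'_i)}{Z_i(z)}.\tag{2}$$
Both $k_i$ and $Z_i$ depend on $z$ only through the bits with indices $i-1,i,i+1$. For $i<L$, the factor $k_i$ is positive. Each $Z_i$ is a positive integer at most 33, and $Z_L\le2$.

**Lemma 3.** *(a) The matrix $\hat A-I$ is positive semidefinite.*

*(b) For $a\in\{-1,1\}$, we have $\sum_{z:\,z_L=a}z_0\pi(z)=3^La$.*

*Proof.* (a) The sum of $b(z_{L-1}z'_L)b(z_Lz'_{L-1})$ over $z_L\ne z'_L$ is 4 if $z_{L-1}=z'_{L-1}$, and 5 otherwise. Let $b'(1)=8$ and $b'(-1)=5$. Since $b(a)=2^{(1+a)/2}$,
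$$\hat A(P,P')=\Big[b(z_0z'_0)\,b'(z_{L-1}z'_{L-1})\prod_{i=0}^{L-2}4\cdot2^{(z_i+z_{i+1})(z'_i+z'_{i+1})/2}\Big]\cdot\prod_{i=0}^{L-1}b(z_iz'_i).$$
Every factor in the brackets is positive semidefinite as a matrix in $(P,P')$. For the first two this is a $2\times2$ check, and for the others it follows from the power series of the exponential. By the Schur product theorem, the bracket is a positive semidefinite matrix $A_1$. Its diagonal entries are at least 1.

The last product is the matrix $A_2=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)^{\otimes L}\succeq I$. Applying the Schur product theorem again gives $\hat A=A_1\circ A_2\succeq A_1\circ I\succeq I$.

(b) Let $\delta_i=(z_i-z'_i)/2$. The matrix $A$ is symmetric, and $z'_L=-z_L$ on its support, so $\sum_zz_0z_L\pi(z)=\sum_{z,z'}A(z,z')\delta_0\delta_L$. For $i<L$,
$$\sum_{z_i,z'_i}\delta_i\,b(z_iz'_i)^3b(z_iz'_{i+1})b(z_{i+1}z'_i)=\sum_{a=\pm1}a\,b(az'_{i+1})b(-az_{i+1})=-3\delta_{i+1}.$$
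Summing out $i=0,\dots,L-1$ in turn gives $\sum_zz_0z_L\pi(z)=2(-3)^L=2\cdot3^L$. The claim follows because $\pi(-z)=\pi(z)$. □

The matrix $A$ always pairs a true literal with a false one. We now perturb it to create pairs of true literals.

For $0\le i\le L+1$, let $\nu_i(z)$ be the average of $y_0\pi(y)$ over the $2^i$ strings $y$ that agree with $z$ in positions $i,\dots,L$. Then
$$\nu_0(z)=z_0\pi(z),\qquad\nu_L(z)=(3/2)^Lz_L,\qquad\nu_{L+1}(z)=0.$$
Put $\gamma_i=\nu_i-\nu_{i+1}$. Since $\nu_{i+1}$ is the average of $\nu_i$ over $z_i$, the function $\gamma_i$ changes sign when $z_i$ is flipped. Let $z^{(i)}$ be $z$ with bit $i$ set to $-1$, and define
$$E(z,z')=\sum_{i=0}^L\gamma_i(z)K(z^{(i)},z').$$

The integer $H=4(L+1)66^{L+1}$ is an upper bound on both $\sum_z\pi(z)$ and $2\sum_{z,z'}|E(z,z')|$. Set
$$D=648\cdot9^{R+1}H^4,\qquad T=9^{R+1}H^2D,\qquad B=DA+E+E^{\mathsf T}.$$
The numbers $H$, $D$ and $T$ are all $2^{O(r)}$.

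**Lemma 4.** *The symmetric matrix $B$ has the following properties.*

*(a) Its row sums are $\sum_{z'}B(z,z')=\pi(z)(D+z_0)$.*

*(b) It is nonnegative. It vanishes if $z_L=z'_L=-1$, and it is at least $1/H$ if $z_L=z'_L=1$.*

*(c) For $0\le t\le L-4$ and $y\in\{-1,1\}^{t+1}$, the number*
$$\beta(z,y)=\frac1{\pi(z)}\sum_{z':\,(z'_0,\dots,z'_t)=y}B(z,z')$$
*depends on $z$ only through $z_0,\dots,z_{t+3}$.*

*Proof.* (a) The row sums of $E$ are $\sum_i\gamma_i(z)=z_0\pi(z)$. Its column sums vanish, because flipping $z_i$ negates $\gamma_i(z)$ and fixes $z^{(i)}$.

(b) If $z_L\ne z'_L$, then $B(z,z')\ge D-H>0$. If $z_L=z'_L=-1$, then every term is zero. If $z_L=z'_L=1$, then only the terms with $i=L$ in $E$ and $E^{\mathsf T}$ remain, and each is at least $(3/2)^L/H$.

(c) Write $z_{\le i}$ for $(z_0,\dots,z_i)$. We treat the three summands of $B$ separately. By (2), the contribution of $A$ is
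$$K_t(z,y)=\prod_{i\le t}k_i(z,y_i)/Z_i(z),$$
which depends only on $z_{\le t+1}$.

In the ratio $\nu_i(z)/\pi(z)$, the factors $Z_l$ with $l\ge i+1$ cancel. So this ratio depends only on $z_{\le i+1}$, and $\gamma_i(z)/\pi(z)$ depends only on $z_{\le i+2}$. For $i\ge t+2$ we have $K_t(z^{(i)},y)=K_t(z,y)$. The contribution of $E$ therefore telescopes to
$$\sum_{i\le t+1}\frac{\gamma_i(z)}{\pi(z)}K_t(z^{(i)},y)+\frac{\nu_{t+2}(z)}{\pi(z)}K_t(z,y),$$
which depends only on $z_{\le t+3}$.

The contribution of $E^{\mathsf T}$ is the sum of $\gamma_i(z')K(z'^{(i)},z)/\pi(z)$ over all $i$ and all $z'$ with $z'_{\le t}=y$. The terms with $i>t$ cancel in pairs when $z'_i$ is flipped.

For $i\le t$, equation (2) gives $K(z'^{(i)},z)=K(z',z)\rho_i(z',z)$, where $\rho_i$ is a ratio of the positive factors with indices $i-1,i,i+1$. Thus $\rho_i$ depends only on $z'_{\le i+2}$ and $z_{\le i+1}$. Since $\pi(z')K(z',z)=\pi(z)K(z,z')$, the terms with index $i$ add up to
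$$\sum_{z'}K(z,z')\cdot\mathbf 1_{\{z'_{\le t}=y\}}\,\frac{\gamma_i(z')}{\pi(z')}\,\rho_i(z',z).$$
This is the expectation, under $K(z,\cdot)$, of a function of $z'_{\le t+2}$ and $z_{\le t+1}$. By (2) it depends only on $z_{\le t+3}$. □

### 3.2 Attaching the Unit Clauses

Unit clauses are needed, since without them a uniformly random assignment already has ratio $\frac34$. But they reveal truth values near them. We surround them with layers in which this knowledge is of no use.

Take *labels* $j^+$ and $j^-$ for $0\le j\le R$, and one more label $*$. Negation exchanges $j^+$ with $j^-$ and fixes $*$. The labels have sizes $\sigma(j^\pm)=9^j$ and $\sigma(*)=T$, which add up to at most $2T$. Let $\Gamma$ be the symmetric matrix whose nonzero entries are given by
$$\begin{aligned}\Gamma(j^+,j^+)&=8\cdot9^j,&\Gamma(j^-,(j+1)^+)&=9^{j+1}\quad(j<R),\\ \Gamma(R^-,*)&=9^{R+1},&\Gamma(*,*)&=9T-9^{R+1}.\end{aligned}$$
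Row $\lambda$ has sum $9\sigma(\lambda)$, except that row $0^+$ has sum 8.

*The template $\mathcal N$.* Its types are the pairs $(P,\lambda)$, with negation $(-P,\bar\lambda)$ and size $\hat\pi(P)\sigma(\lambda)$. We set
$$e\big((P,\lambda),(P',\lambda')\big)=\hat B(P,P')\Gamma(\lambda,\lambda'),\qquad u(P,0^+)=\hat\pi(P)(D+z_0),$$
and $u=0$ for all other labels.

*The template $\mathcal Y$.* Its types are the pairs $(z,\lambda)$, with negation $(-z,\bar\lambda)$ and size $\pi(z)\sigma(\lambda)$. We set $u(z,0^+)=\pi(z)(D+z_0)$, and $u=0$ for all other labels. Writing $B(z,P')=\sum_{z'_L}B(z,z')$, we set
$$\begin{aligned}
e\big((z,\lambda),(z',\lambda')\big)&=B(z,z')\Gamma(\lambda,\lambda')\qquad(\lambda,\lambda'\ne*),\\
e\big((z,R^-),(z',*)\big)&=9^{R+1}B(z,P')\,\mathbf 1_{\{z'_L=1\}},\\
e\big((z,*),(z',*)\big)&=9T\,B(z,z')-9^{R+1}\hat B(P,P')\,\mathbf 1_{\{z_L=z'_L=1\}}.
\end{aligned}$$
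The entries not determined by these equations and symmetry are zero. The last line is nonnegative: when $z_L=z'_L=1$, Lemma 4 gives $B(z,z')\ge1/H$ and $\hat B(P,P')\le DH$, and $T/H=9^{R+1}DH$.

**Lemma 5.** *With a suitable choice of shortened clauses, $\mathcal Y(J,N)$ is always satisfiable. The templates $\mathcal Y$ and $\mathcal N$ are $r$-similar.*

*Proof.* Make a literal true if its label is some $j^+$, or if its label is $*$ and $z_L=1$. This is consistent with negation. By the definition of $\mathcal Y$ and Lemma 4(b), every clause has a true literal. When a clause is shortened, we keep a true literal.

For every type $(z,\lambda)$ of $\mathcal Y$ with $\lambda\ne0^+$, and every $P'$, we have
$$\sum_{z'_L,\lambda'}e\big((z,\lambda),(z',\lambda')\big)=9\sigma(\lambda)B(z,P').\tag{3}$$
The only case that needs comment is $\lambda=*$ with $z_L=1$. There the amount $9^{R+1}\hat B(P,P')$ is subtracted at $\lambda'=*$ and restored at $\lambda'=R^-$.

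In both templates, let the color $c_t$ of a type consist of $z_0,\dots,z_{3t}$ and a *displayed label*. The displayed label is the actual label if this is $j^\pm$ with $j\le t$, and it is $*$ otherwise. Since $3(r+1)<L$, no color involves $z_L$. Properties (i) and (iii) follow.

The pair $(u(\omega)/s(\omega),\,e(\omega)/s(\omega))$ equals $(D+z_0)\cdot(1,8)$ for the label $0^+$, and $(D+z_0)\cdot(0,9)$ for every other label. This gives the first part of (ii).

For the second part, let $t\le r$ and consider a $c_t$-color with string $y$. By Lemma 4(c), $c_{t+1}$ determines $\beta(z,y)$. Because $\beta(z,y)$ does not depend on $z_L$, we obtain the same number if we define it from $\hat B$ and $\hat\pi$. There are two cases for the label $\lambda$ of $\omega$.

- If $\lambda=j^\pm$ with $j\le t+1$, then $c_{t+1}$ displays $\lambda$, and $j<R$. In both templates, the sum in (ii) is $\beta(z,y)\sum_{\lambda'}\Gamma(\lambda,\lambda')/\sigma(\lambda)$, where $\lambda'$ ranges over the labels with the required display.
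- Otherwise $c_t$ displays every neighboring label as $*$. By (3) and the row sums of $\Gamma$, the sum in both templates is $9\beta(z,y)$ for the color $(y,*)$, and zero for the other displayed labels.

In each case $c_{t+1}(\omega)$ determines the sum. □

**Lemma 6.** *In $\mathcal N$, every odd $f$ has $V(f)\le-4\varepsilon|\mathcal N|$, where $\varepsilon=1/(144TH)$.*

*Proof.* Let $f_\lambda$ be the vector $f(\cdot,\lambda)$, let $|f_\lambda|$ be its Euclidean norm, and put $X=\sum_\lambda\sigma(\lambda)|f_\lambda|^2$. We bound the three terms of (1). The first is $-D\sum_z\pi(z)\le-D$.

For the second term, $u(\omega)+e(\omega)=9\sigma(\lambda)\hat\pi(P)(D+z_0)$ for every type $\omega=(P,\lambda)$. The part containing $D$ contributes zero because $f$ is odd. So the second term is at most
$$18H\sum_\lambda\sigma(\lambda)|f_\lambda|\le18H\sqrt{2TX}.$$

For the third term, use the inner product $\langle v,v'\rangle=v^{\mathsf T}\hat Av'$. Since $f$ is odd and $\hat A(-P,-P')=\hat A(P,P')$, the vectors $f_{j^+}$ and $f_{j^-}$ have the same norm in this inner product. Call it $a_j$, and let $a_{R+1}$ be the norm of $f_*$. We apply the Cauchy–Schwarz inequality, then the bound $2\cdot9^{j+1}a_ja_{j+1}\le3\cdot9^ja_j^2+3\cdot9^{j+1}a_{j+1}^2$, and then Lemma 3(a):
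$$\begin{aligned}\sum_{\lambda,\lambda'}\Gamma(\lambda,\lambda')\langle f_\lambda,f_{\lambda'}\rangle&\ge\sum_{j=0}^R\big(8\cdot9^ja_j^2-2\cdot9^{j+1}a_ja_{j+1}\big)+(9T-9^{R+1})a_{R+1}^2\\&\ge\sum_{j=0}^R2\cdot9^ja_j^2+(9T-4\cdot9^{R+1})a_{R+1}^2\\&\ge X.\end{aligned}$$
The matrix $\hat B-D\hat A$ has operator norm at most $H$. The row sums of $\Gamma$ give $\sum_{\lambda,\lambda'}\Gamma(\lambda,\lambda')|f_\lambda||f_{\lambda'}|\le9X$. So the third term of (1) is at most $-(D-9H)X\le-DX/2$.

Adding the three bounds and maximizing over $X$, we obtain
$$V(f)\le-D+18H\sqrt{2TX}-\frac{DX}2\le-D+\frac{324H^2T}{D}=-\frac D2.$$
Finally, $|\mathcal N|=9D\sum_\lambda\sigma(\lambda)\sum_z\pi(z)\le18DTH$, so $4\varepsilon|\mathcal N|\le D/2$. □

**Theorem 7.** *There is a constant $C$ with the following property. For every $r\ge1$ there is a distribution over satisfiable formulas on which every $r$-local algorithm satisfies an expected fraction of at most $\frac34-2^{-Cr}$ of the clauses. The formulas have at most $2^{Cr^2}$ variables and degree at most $2^{Cr}$. Their clauses have weight 1 and length at most two, and may be repeated.*

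*Proof.* Let $\mu=132!$. By (2), each $\pi(z)$ and each $\hat\pi(P)$ is a product of at most $L+1$ positive integers, none larger than 132. So each of them divides $\mu^{L+1}$. It follows that in both templates every size divides $\mu^{L+1}T$, and all values of $u$ and $e$ become integers when multiplied by $(2\mu)^{L+1}$.

Take $\varepsilon$ from Lemma 6, and let $J$ be the least multiple of $(2\mu^2)^{L+1}T$ that is at least $16/\varepsilon^2$. Then $J$ meets the integrality conditions of Section 2.1. Each variable has at most $\Delta=36JD=2^{O(r)}$ slots and unit clauses in total. Put $N=\lceil128\Delta^{2r+2}/\varepsilon\rceil$, so that $n=2^{O(r^2)}$.

Since $m=18JDn$, we have $3\sqrt{nm}\le m/\sqrt J\le\varepsilon m/4$. By Lemmas 1 and 6, no algorithm satisfies an expected fraction of more than $\frac34-\frac34\varepsilon$ of the clauses of $\mathcal N(J,N)$. By Lemmas 2 and 5, an $r$-local algorithm satisfies an expected fraction of at most $\frac34-\frac12\varepsilon$ of the clauses of the satisfiable formula $\mathcal Y(J,N)$. Since $1/\varepsilon=2^{O(r)}$, the theorem follows. □

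Thus ratio $\frac34$ cannot be achieved in $r$ rounds on formulas with $n$ variables and degree at most $\Delta$ whenever $2^{Cr}\le\Delta$ and $2^{Cr^2}\le n$. Unused variables can be added to reach exactly $n$.

## 4 A Matching Local Algorithm

We now allow clauses of any length, with weights $w_j\ge0$. For $q\in[0,1]^n$, the value $q_\ell$ of a literal $\ell$ is $q_i$ if $\ell=x_i$, and $1-q_i$ if $\ell=\bar x_i$. Let $S_j(q)=\sum_{\ell\in C_j}q_\ell$, so that
$$OPT_{LP}=\max_q\sum_jw_j\min\{1,S_j(q)\}.$$
To *round* $q$ means to set each $x_i$ to true independently with probability $\frac14+\frac12q_i$. Clause $C_j$ is then satisfied with probability $p_j(q)=1-\prod_{\ell\in C_j}(\frac34-\frac12q_\ell)$.

We place a quadratic function between $p_j$ and the LP objective. Define the concave functions
$$\begin{aligned}h_1(S)&=\tfrac34+\tfrac12(S-1),&h_2(S)&=\tfrac34+\tfrac14(S-1)-\tfrac18(S-1)^2,\\h_3(S)&=\tfrac34+\tfrac3{16}(S-1)-\tfrac1{12}(S-1)^2,&h_4(S)&=\tfrac34+\tfrac1{14}(S-1),\end{aligned}$$
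and $h_k(S)=\frac34$ for $k\ge5$. For a clause $C_j$ of length $k$, let
$$g_j(q)=h_k(S_j(q))+\mathbf 1_{\{k=2\text{ or }3\}}\cdot\tfrac18\sum_{\ell\in C_j}(q_\ell-\tfrac12)^2.$$

**Lemma 8.** *(a) For $0\le S\le k$, we have $h_k(S)\ge\frac14+\frac12\min\{1,S\}$.*

*(b) If $C_j$ has length at most two, then $p_j=g_j$. Otherwise $p_j\ge g_j+\frac1{200}$ on $[0,1]^n$.*

*Proof.* (a) By concavity it suffices to observe that $h_k(0)\ge\frac14$, $h_k(1)=\frac34$ and $h_k(k)\ge\frac34$.

(b) For $k\le2$, expand both sides. For $k=3$ and $k=4$, the function $p_j-g_j$ is concave in each coordinate separately, so its minimum is attained at a vertex of the cube.

For $k=3$ and $S_j=0,1,2,3$, the values of $192p_j$ at the vertices are $111,165,183,189$. Those of $192g_j$ are $110,162,182,170$.

For $k=4$ and $S_j=0,\dots,4$, the values of $256p_j$ are $175,229,247,253,255$. Those of $28g_j$ are $19,21,23,25,27$. The smallest value of $p_j-g_j$ is $\frac9{1792}>\frac1{200}$.

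For $k\ge5$, we have $p_j\ge1-(\frac34)^5=\frac34+\frac{13}{1024}$. □

Let $G=\sum_jw_jg_j$, and let $d_i$ be the total weight of the clauses of length two or three that contain $x_i$ or $\bar x_i$. The algorithm starts from $q^0=(\frac12,\dots,\frac12)$ and updates all coordinates simultaneously:
$$q_i^{t+1}=q_i^t+\frac{4\,\partial_iG(q^t)}{d_i},\quad\text{truncated to }[0,1].\tag{4}$$
If $d_i=0$, then $q_i^{t+1}$ is $1$, $0$ or $q_i^t$, according as the derivative is positive, negative or zero. The first update needs no communication, and each later update needs one round.

**Remark 9.** Suppose that all clauses have length at most two. Then $\partial_iG(q^0)=\frac12(W_i-\overline W_i)+\frac14(F_i-\overline F_i)$ and $d_i=F_i+\overline F_i$, with all weights taken in the original formula. Provided $d_i>0$, the probability $\frac14+\frac12q_i^1$ is exactly van Zuylen's $\alpha$, truncated to $[\frac14,\frac34]$. So in the first update every variable applies her rule as though it came first in the order.

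**Lemma 10.** *For every $t\ge1$,*
$$G(q^t)\ge\tfrac14W+\tfrac12OPT_{LP}-\frac1{32(2^t-1)}\sum_{i:\,q_i^t\ne1/2}d_i.$$

*Proof.* Let $Q(v)=\frac18\sum_id_iv_i^2$. Then $G(q)=G_0(q)+Q(q-q^0)$, where $G_0(q)=\sum_jw_jh_{|C_j|}(S_j(q))$. For $k=2,3$, the leading coefficient of $h_k$ is $-\frac1{4k}$. By the Cauchy–Schwarz inequality, the quadratic part of $G_0$ therefore lies between $-2Q$ and $0$. Hence
$$|G(q+v)-G(q)-\nabla G(q)\cdot v|\le Q(v).\tag{5}$$

Consider the update from $q^\tau$ to $q^{\tau+1}$. By (4), $q^{\tau+1}$ maximizes
$$\psi(q)=G(q^\tau)+\nabla G(q^\tau)\cdot(q-q^\tau)-Q(q-q^\tau)$$
over the cube. By (5), $G(q^{\tau+1})\ge\psi(q^{\tau+1})\ge\psi(q^\tau)=G(q^\tau)$, so $G$ never decreases.

Let $q^*$ be an optimal LP solution. The quadratic part of $\psi$ is $-Q$, so first-order optimality gives $\psi(q^{\tau+1})\ge\psi(q^*)+Q(q^*-q^{\tau+1})$. By (5), $\psi(q^*)\ge G(q^*)-2Q(q^*-q^\tau)$. Therefore
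$$G(q^{\tau+1})\ge G_0(q^*)+Q(q^*-q^0)-2Q(q^*-q^\tau)+Q(q^*-q^{\tau+1}).$$

Define the potential function $\Phi(\tau)=Q(q^*-q^0)-Q(q^*-q^\tau)$. For $\tau<t$, the last inequality and the monotonicity of $G$ give
$$\Phi(\tau+1)\ge2\Phi(\tau)+G_0(q^*)-G(q^t).$$
Since $\Phi(0)=0$, it follows that $\Phi(t)\ge(2^t-1)\big(G_0(q^*)-G(q^t)\big)$.

Coordinate $i$ contributes at most $d_i/32$ to $\Phi(t)$, and it contributes zero if $q_i^t=\frac12$. By Lemma 8(a), $G_0(q^*)\ge\frac14W+\frac12OPT_{LP}$. Together these facts prove the lemma. □

**Theorem 11.** *For every $r\ge0$, there is an $r$-round algorithm for weighted MAX SAT whose expected satisfied weight is at least $(\frac34-2^{-r-3})OPT_{LP}$.*

*Proof.* Compute $q^{r+1}$ and round it. We have $\sum_id_i\le3W$. By Lemmas 8(b) and 10, the expected satisfied weight is at least $(\frac14-2^{-r-3})W+\frac12OPT_{LP}$. The theorem follows because $W\ge OPT_{LP}$. □

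When the degree is bounded, one further round removes the error term.

**Theorem 12.** *For every $\Delta\ge1$, there is an algorithm with $\lceil2\log_2\Delta\rceil+11$ rounds that satisfies expected weight at least $\frac14W+\frac12OPT_{LP}\ge\frac34OPT$ on every formula with positive integer weights and degree at most $\Delta$.*

*Proof.* Let $t=\lceil2\log_2\Delta\rceil+11$ and $\eta=1/(2000\Delta)$, so that $2^t-1\ge\Delta/\eta$. Let $SAT_2(x)$ be the weight of the clauses of length at most two that $x$ satisfies.

Compute $q^t$ and round it. Then mark each variable independently with probability $\eta$. A marked variable is flipped if it shares no clause of length two with another marked variable and flipping it increases $SAT_2$. This takes $t$ rounds in all.

Call a variable *relevant* if the function $SAT_2$ depends on it. Let $n'$ be the number of relevant variables, and let $W'$ be the weight of the clauses of length at least three. Suppose that $x_i$ is not relevant and lies in no clause of length three or four. By Lemma 8(b), $G$ does not depend on $q_i$, so $q_i^t=\frac12$. There are at most $n'+4W'$ other variables, and each has $d_i\le\Delta$. So Lemma 10 gives
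$$G(q^t)\ge\tfrac14W+\tfrac12OPT_{LP}-\tfrac{\eta}{32}(n'+4W').\tag{6}$$

For a relevant variable $x_i$, consider the change in $SAT_2$ when $x_i$ goes from false to true. It is an integer-valued affine function of the other variables, and it is not identically zero. Rounding gives each variable each value with probability at least $\frac14$, so this function is nonzero with probability at least $\frac14$. Given that it is nonzero, $x_i$ has the worse value with probability at least $\frac14$.

Independently, the conditions on the marks hold for $x_i$ with probability at least $\eta(1-\Delta\eta)\ge\eta/2$. Flipped variables share no clause of length two, so their gains add. The flips therefore raise the expectation of $SAT_2$ by at least $\eta n'/32$.

Now let $C_j$ have length at least three. If it has more than five literals, consider only five of them. By Lemma 8(b), rounding makes one of the considered literals true with probability at least $g_j(q^t)+\frac1{200}$. One of their variables is marked with probability at most $5\eta\le\frac1{400}$. So the final assignment satisfies $C_j$ with probability at least $g_j(q^t)+\frac1{400}$.

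The expected satisfied weight is thus at least $G(q^t)+\eta n'/32+W'/400$. Since $\eta/8\le\frac1{400}$, the theorem follows from (6). □

## 5 Conclusion and Future Directions

Theorems 7, 11 and 12 show that the dependence between decisions in van Zuylen's algorithms can be confined to a logarithmic radius, and to no asymptotically smaller one. The radius is $\Theta(\log\frac1\varepsilon)$ for ratio $\frac34-\varepsilon$. For positive integer weights, it is $\Theta(\log\Delta)$ for ratio $\frac34$.

Three questions remain. First, we made no attempt to optimize the constant $C$, and we do not know the true rate at which the best ratio approaches $\frac34$. Second, for formulas whose degree is polynomial in $n$, our bounds on the radius needed for ratio $\frac34$ are $\Omega(\sqrt{\log n})$ and $O(\log n)$, and it would be interesting to close this gap. Third, our algorithm uses randomness only in its final rounding and marking steps. We do not know how many rounds a deterministic algorithm needs to achieve exactly $\frac34$.
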